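# Robust Stable Matchings with Arbitrary Quotas: Few Changes on One Side Suffice

Claude

*Autonomous unpublished manuscript*

## Abstract

A matching is *robust* if it is stable under each of two instances $A$ and $B$. Suppose that $p$ workers and $q$ firms change their preferences from $A$ to $B$. For one-to-one markets, Gangam, Mai, Raju and Vazirani proved that if $\min(p,q)\le 1$, the robust stable matchings form a sublattice, have an integral polytope, and can be found in polynomial time. For general $(p,q)$ they gave an $O(n^{p+q+2})$ algorithm.

We strengthen these results and extend them to many-to-many markets with strict preference lists, arbitrary quotas and pairwise stability. Our parameter $t\le\min(p,q)$ counts agents on one side only, however large their quotas are. We find a robust stable matching, or report that none exists, in time $2^{O(t^2\log t)}n^{O(1)}$, and we enumerate all of them with the same delay. For $t\le1$ we prove the sublattice and integrality properties and compute Birkhoff's partial order in polynomial time. In contrast, with quotas, the number of sublattices needed to express the robust set is not bounded by any function of $t$, and finding a minimum-cost robust stable matching is W[1]-hard in $t$.

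## 1 Introduction

The stable matching model of Gale and Shapley [GS62] is used to assign students to schools and doctors to hospitals. In such markets, preferences may be revised after a matching is chosen. One would like a matching that is stable both before and after an anticipated revision.

Mai and Vazirani [MV18] and Gangam et al. [GMRV22] studied these *robust* stable matchings when one agent revises its list. Gangam et al. [GMRV23, GMRV26] then allowed $p$ workers and $q$ firms to do so. They showed that lattice structure, integrality and polynomial-time solvability all survive when $\min(p,q)\le1$, and that the first two can fail at $(2,2)$. Their algorithm for the general case takes time $O(n^{p+q+2})$. Without a bound on the changes, the problem is NP-complete [MO19].

These results concern one-to-one markets. The usual way to handle a school with $b$ seats is to replace it by $b$ copies, but then one changed school becomes $b$ changed agents. The results above therefore give no polynomial bound when many students and a single large school revise their lists.

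### 1.1 Our contributions

**Question.** *Is robust stable matching tractable whenever few agents on one side change, regardless of their quotas and of what happens on the other side?*

We show that it is. Call an agent *reordered* if it reverses the order of two agents, each of which is a stable partner of it both in $A$ and in $B$. Let $t=t(A,B)$ be the smaller of the number of reordered workers and the number of reordered firms. Then $t\le\min(p,q)$. An agent that only changes its quota, or only shortens its list, is not reordered.

**Theorem 1.** *Let $A$ and $B$ be instances with at most $n$ agents on each side, strict and possibly incomplete lists, and arbitrary quotas. A deterministic algorithm finds a robust stable matching, or reports that none exists, in time*
$$2^{O(t^2\log t)}\,n^{O(1)}.$$
*The same holds if each agent is given a list of permitted sets of partners. All robust stable matchings can be enumerated with this delay.*

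For $t\le1$ the first factor is read as a constant. The exponent of $n$ is an absolute constant, which we do not optimize. Compared with the $O(n^{p+q+2})$ bound, the parameter leaves the exponent of $n$, one side may change arbitrarily, and quotas are unrestricted. The table lists our other results.

| Setting | Computation | Structure | Geometry |
|---|---|---|---|
| Unit quotas, $\min(p,q)\le1$ [GMRV23] | P | Sublattice | Integral |
| Unit quotas, any $(p,q)$ [GMRV23] | $O(n^{p+q+2})$ | Not always a sublattice | Not always integral |
| **Any quotas, $t\le1$** | P, including Birkhoff's order and minimum cost (Thm. 4) | Sublattice (Thm. 2) | Integral (Thm. 3) |
| **Any quotas, any $t$** | FPT (Thm. 1); minimum cost is in XP and W[1]-hard (Thm. 5) | May need $\Omega(n)$ sublattices with two changed firms (Thm. 6) | – |

Theorems 2–4 hold for any number of instances, and the exceptional agent may vary from instance to instance. With unit quotas, Theorem 4 supplies the Birkhoff order for type $(1,n)$, which [GMRV23, GMRV26] leave open.

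Theorem 6 shows that Theorem 1 cannot be proved by splitting the robust set into few sublattices. We instead regard the possible sets of partners of an agent as points in the plane, with one coordinate for each instance. Our main structural result, Lemma 5, says that after polynomial-time pruning this point set meets only $2^{O(t\log t)}s$ cells of any $s\times s$ grid. This sparsity makes a dynamic program possible.

## 2 Related Work

The closest work is [GMRV23] and its extended version [GMRV26]. To our knowledge, their XP algorithm is the best published bound in terms of the number of changed agents. Our proofs of Theorems 2 and 3 extend their observation that the partner of a single exceptional worker is determined by the partners of the others. Miyazaki and Okamoto [MO19] proved NP-completeness for two one-to-one instances with lists of length at most four. Chen, Niedermeier and Skowron [CNS18] study several related notions of stability under multiple profiles.

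For a single many-to-many instance, the comparability and lattice properties we use are known; see Baïou and Balinski [BB00] and Fleiner [Fle03]. The rounding in Theorem 3 is that of Teo and Sethuraman [TS98], extended to many-to-one markets in [STQ06].

The outline of our algorithm follows Hatzel et al. [HJL+23]. They reduce a directed cut problem to a constraint problem with few variables over ordered domains, prune the domains to exclude large grids, and apply twin-width. The qualitative content of Lemma 7 follows from their Theorem 3.1. To get an explicit bound, we prove it with the merging and dynamic programming method of Guillemot and Marx [GM14]; see also [BGK+21]. Our pruning rule is a form of singleton consistency [DB97], and the last step in the proof of Lemma 5 is the recursion of Marcus and Tardos [MT04]. The new part is the proof that stability forces sparsity (Lemmas 9 and 10).

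## 3 Preliminaries

Statements marked † are proved in the appendices.

### 3.1 Stable matchings with quotas and their lattice

There are sets $W$ of workers and $F$ of firms, each of size at most $n$. An *instance* $I$ gives every agent $a$ a positive integer quota and a strictly ordered list of some agents of the other side. A pair $(w,f)$ is *acceptable* if each of its agents lists the other. An agent ranks its pairs according to its partner in them.

For a set $M$ of pairs, let $M(a)$ be the set of pairs of $M$ containing $a$. A *matching* is a set $M$ of acceptable pairs in which no $|M(a)|$ exceeds the quota of $a$. An agent $a$ of an acceptable pair $e\notin M$ *refuses* $e$ at $M$ if its quota is full and it prefers every pair of $M(a)$ to $e$. If neither agent refuses $e$, then $e$ *blocks* $M$. The matchings with no blocking pair are *stable*, and they form the set $\mathcal M_I$.

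The following facts are classical [BB00, Fle03].

**Lemma 1.†** *Let $M,M'\in\mathcal M_I$.*

1. *For every agent $a$, $|M(a)|=|M'(a)|$. If the two sets differ, one of them, say $M(a)$, is* better*: $a$ prefers every pair of $M(a)$ to every pair of $M'(a)\setminus M(a)$.*
2. *If $(w,f)\in M\triangle M'$, then $M(w)$ is the better set for $w$ if and only if $M'(f)$ is the better set for $f$.*
3. *Giving each agent of one side its better set yields a stable matching. In it, each agent of the other side has its worse set.*

The members of $\Sigma^I_a=\{M(a):M\in\mathcal M_I\}$ are the *assignments* of $a$. For a worker, write $S<_IS'$ if $S$ is better than $S'$. For a firm, write $S<_IS'$ if $S$ is worse than $S'$. Distinct assignments have distinct least preferred pairs and are compared by those pairs. Hence $<_I$ is a linear order and $|\Sigma_a^I|\le n$.

By Lemma 1(3), $\mathcal M_I$ is a sublattice $\mathcal L_I$ of $\prod_a\Sigma_a^I$. Its meet $\wedge_I$ and join $\vee_I$ are the coordinatewise minimum and maximum.

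**Lemma 2.**

- (Convexity) *If $S_1<_IS_2<_IS_3$ are assignments of one agent, then $S_1\cap S_3\subseteq S_2$.*
- (Transfer) *If $M,M'\in\mathcal M_I$ and $(w,f)\in M\triangle M'$, then $M(w)<_IM'(w)$ if and only if $M(f)<_IM'(f)$.*

*Proof.* Transfer restates Lemma 1(2). For convexity, assume by symmetry that $S_1$ is the best of the three. Suppose $e\in(S_1\cap S_3)\setminus S_2$, and choose $e'\in S_2\setminus S_1$. Comparing $S_1$ with $S_2$ ranks $e$ above $e'$. Comparing $S_2$ with $S_3$ ranks $e'$ above $e$, a contradiction. ∎

Assignments $S$ of $a$ and $T$ of $a'$ are *$I$-compatible* if some $M\in\mathcal M_I$ has $M(a)=S$ and $M(a')=T$.

We use one known algorithmic fact: for a single instance and arbitrary rational costs on pairs, a minimum-cost stable matching can be found in polynomial time [Fle03, EMMM12]. With costs $0$ and $\pm1$, this tests whether a stable matching can include given pairs and avoid given others. Backtracking over the pairs at $a$ and $a'$ then lists the at most $n^2$ compatible choices $(S,T)$. Thus all assignments and compatibilities can be computed in polynomial time.

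### 3.2 Sublattices and Birkhoff's partial order

Birkhoff's theorem [Bir37] identifies a finite distributive lattice with the lattice of lower sets of its poset of join-irreducible elements. We call this poset its *Birkhoff order*.

A *monotone system* has variables $S_a$ that range over explicitly given finite chains $X_a$. Its constraints have the form $S_b\ge\varphi(S_a)$, where $\varphi:X_a\to X_b\cup\{\infty\}$ is nondecreasing and $a=b$ is allowed. Restricting the chains to subsets gives another monotone system, by rounding the values of each $\varphi$ upward. The next lemma is standard; see [Top76, Pic76].

**Lemma 3.†**

1. *The solutions of a monotone system form a possibly empty sublattice of $\prod_aX_a$. In polynomial time one can decide whether it is empty. If it is not, one can also compute its least and greatest elements, its Birkhoff order, and a solution minimizing a given cost $\sum_ac_a(S_a)$.*
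2. *Every sublattice $L$ of $\prod_aX_a$ is the solution set of a monotone system with one inequality for each ordered pair $(a,b)$. This system can be computed in polynomial time from the projections of $L$ onto pairs of coordinates.*

In particular, we can compute a monotone system for $\mathcal L_I$.

### 3.3 Robust stable matchings

Let $A$ and $B$ be instances on the same agents. The *robust* stable matchings are the members of $\mathcal M_A\cap\mathcal M_B$. The pair $(A,B)$ has *type* $(p,q)$ if at most $p$ workers and $q$ firms change their list or quota.

A worker–firm pair is *common* if it lies in some member of $\mathcal M_A$ and in some member of $\mathcal M_B$. An agent is *reordered* if it ranks two of its common pairs oppositely in $A$ and $B$. As before, $t(A,B)$ is the smaller of the numbers of reordered agents on the two sides. It can be computed in polynomial time.

Assignments in $\Sigma_a^A\cap\Sigma_a^B$ consist of common pairs. Therefore
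$$\text{if $a$ is not reordered, then $<_A$ and $<_B$ agree on }\Sigma_a^A\cap\Sigma_a^B. \tag{1}$$

## 4 Results

In Sections 4.1, 4.2 and 4.4 we consider instances $A_1,\dots,A_k$ on the same agents that satisfy
$$t(A_1,A_j)\le1\quad\text{for every }j. \tag{$\star$}$$
We write $\mathcal R=\bigcap_j\mathcal M_{A_j}$. Sections 4.3 and 4.5 concern two instances with arbitrary $t$.

### 4.1 Lattice structure

**Theorem 2.** *Under $(\star)$, $\mathcal R$ is a sublattice of every $\mathcal L_{A_j}$, and all these lattices induce the same meet and join on it.*

*Proof.* Let $M,M'\in\mathcal R$ and put $(A,B)=(A_1,A_j)$. By symmetry between the sides, assume that no worker other than $w_1$ is reordered. By (1), $M\wedge_AM'$ and $M\wedge_BM'$ agree at every worker other than $w_1$. Both give each firm $f$ exactly $|M(f)|$ partners, so they also agree on each pair $(w_1,f)$. The same argument applies to joins. Thus the meet and join do not depend on $j$, and they are stable in every instance. ∎

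### 4.2 Integrality of the polytope

Identify matchings with their incidence vectors. The *robust fractional polytope* is $\bigcap_j\operatorname{conv}(\mathcal M_{A_j})$. For complete one-to-one instances it is the feasible region of the linear program in [GMRV23].

**Theorem 3.** *Under $(\star)$, $\bigcap_j\operatorname{conv}(\mathcal M_{A_j})=\operatorname{conv}(\mathcal R)$.*

*Proof.* The inclusion $\supseteq$ is clear. Let $x$ belong to the left side. For each instance $I$, write $x=\sum_i\mu_iM_i$ as a convex combination of members of $\mathcal M_I$ with positive coefficients. For $\theta\in[0,1)$, define in $\mathcal L_I$
$$M^I_\theta=\bigwedge_{Z:\ \mu(Z)>\theta}\ \bigvee_{i\in Z}M_i .$$
Then $M_\theta^I(a)$ is the least $S$ with $\mu\{i:M_i(a)\le_IS\}>\theta$. It is a nondecreasing step function of $\theta$, and it has the same distribution as $M_i(a)$ under $\mu$. Hence $\int_0^1M_\theta^I\,d\theta=x$.

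It suffices to show that $M^A_\theta=M^B_\theta$ for $(A,B)=(A_1,A_j)$. Cut $[0,1)$ into finitely many half-open intervals on which both functions are constant. First suppose that at most one worker is reordered.

Let $w$ be a worker that is not reordered, and put $S_\theta=M_\theta^A(w)$ and $S'_\theta=M_\theta^B(w)$. Both sets have size $\sum_fx_{wf}$. They consist of pairs in the support of $x$, and these pairs are common.

Suppose the sets differ, and take $\theta$ in the first interval where they do. Let $e$ be the pair that $w$ prefers most in $S_\theta\triangle S'_\theta$, say $e\in S_\theta$. Choose $e'\in S'_\theta\setminus S_\theta$. Both functions contain $e$ for total time $x_e$, so $e\in S'_{\theta'}$ for some $\theta'>\theta$. Since $S'_\theta$ is better than $S'_{\theta'}$, worker $w$ prefers $e'$ to $e$. This contradicts the choice of $e$.

Thus $M_\theta^A$ and $M_\theta^B$ agree at all workers but at most one. Both give each firm $f$ exactly $\sum_wx_{wf}$ partners, so they are equal.

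If instead at most one firm is reordered, apply the same argument to the firms, scanning the intervals from last to first. ∎

The $(2,2)$ examples of [GMRV23] show that the bound in $(\star)$ cannot be raised to two in either theorem.

### 4.3 A fixed-parameter algorithm for the general case

Exchanging the sides if necessary, let $P$ be a set of $t$ workers that contains all reordered workers. If $t=0$, we put an arbitrary worker in $P$ and take $t=1$.

The algorithm maintains a *domain* $D_a\subseteq\Sigma_a^A\cap\Sigma_a^B$ for each agent.

**Definition.** For $I\in\{A,B\}$, an *$I$-witness* for $S\in D_a$ is a matching $N\in\mathcal M_I$ with $N(a)=S$ such that, for every agent $a'$, the assignment $N(a')$ lies in $D_{a'}$ and is both $A$-compatible and $B$-compatible with $S$.

> **Algorithm 1.**
>
> 1. Set $D_a=\Sigma^A_a\cap\Sigma^B_a$ for every agent, and remove any assignments that are not permitted.
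> 2. While some $S\in D_a$ lacks an $A$-witness or a $B$-witness, delete it. If a domain is empty, report that there is no solution.
> 3. Replace all agents outside $P$ by constraints on the assignments of $P$ (Lemma 6).
> 4. Solve these constraints (Lemma 7). Extend a solution to a robust stable matching, or report that there is none.

**Lemma 4.** *Step 2 takes polynomial time. It deletes no assignment of a robust stable matching that lies within the initial domains.*

*Proof.* Such a matching is an $A$-witness and a $B$-witness for each of its assignments, so none of them can be the first to be deleted. An $I$-witness is a solution of the monotone system for $\mathcal L_I$ with restricted chains, so Lemma 3 decides whether one exists. There are at most $2n^2$ deletions. ∎

From now on, $D_a$ denotes the domain after Step 2.

**Definition.** Let $D$ carry two linear orders $<_A$ and $<_B$. An *$s$-division* partitions $D$ into $s$ consecutive intervals of $<_A$, called columns, and into $s$ consecutive intervals of $<_B$, called rows. Empty intervals are allowed. A *cell* is a nonempty intersection of a row and a column. We call $D$ *$c$-sparse* if, for every $s$, each $s$-division has at most $cs$ cells.

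Every subset of a $c$-sparse set is $c$-sparse.

**Lemma 5.†** *There is $c=(2t+2)^{O(t)}$, depending only on $t$, such that $D_w$ is $c$-sparse for every $w\in P$.*

An *axis* is a pair $(u,I)\in P\times\{A,B\}$, and it stands for the chain $(D_u,<_I)$. A *threshold constraint* from axis $(u,I)$ to axis $(u',J)$ is an inequality $S_{u'}\ge_J\psi(S_u)$, where $\psi:(D_u,<_I)\to(D_{u'}\cup\{\infty\},<_J)$ is nondecreasing. Such constraints do not form a monotone system, because each variable is used with two different orders.

**Lemma 6.** *In polynomial time one can compute a threshold constraint for each ordered pair of axes, with the following property. A tuple in $\prod_{u\in P}D_u$ satisfies these constraints if and only if it extends to a robust stable matching within the domains. An extension can be found in polynomial time.*

*Proof.* Build a monotone system $\mathcal S$ as follows. Each worker $w\notin P$ has one variable, ranging over $D_w$ with the order given by (1). Every other agent $a$ has an $A$-copy ranging over $(D_a,<_A)$ and a $B$-copy ranging over $(D_a,<_B)$. Impose the inequalities for $\mathcal L_A$ on the single variables and the $A$-copies. Impose those for $\mathcal L_B$ on the single variables and the $B$-copies.

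The solutions of $\mathcal S$ are the pairs $(M,M')\in\mathcal M_A\times\mathcal M_B$ within the domains that agree at all workers outside $P$. Such a pair has $M=M'$ exactly when the two copies of every $u\in P$ are equal.

The projection of the solution set onto the $2t$ copies of workers in $P$ is a sublattice. Its projections onto pairs of coordinates are found by fixing two values and applying Lemma 3(1). Lemma 3(2) then gives inequalities that describe it. Identifying the two copies of each $u\in P$ turns these inequalities into the required threshold constraints. To extend a tuple, fix it in $\mathcal S$ and solve. ∎

**Lemma 7.†** *Suppose $t$ variables have $c$-sparse domains of size at most $n$, with one threshold constraint for each ordered pair of axes. A solution can be found, or shown not to exist, in time $(2ct)^{O(t)}n^{O(1)}$.*

*Proof of Theorem 1.* By Lemmas 4, 6 and 7, Algorithm 1 is correct, and everything except the call to Lemma 7 takes polynomial time. By Lemma 5, that call takes time $(2t+2)^{O(t^2)}n^{O(1)}$.

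For enumeration, fix the workers' assignments one at a time in a depth-first search. Enter a branch only if Algorithm 1 confirms that it contains a solution. The depth and the branching are at most $n$, so there are $O(n^2)$ calls between consecutive outputs. ∎

### 4.4 Optimal matchings and Birkhoff's partial order

**Theorem 4.** *Under $(\star)$, one can decide whether $\mathcal R$ is empty in time polynomial in $n$ and $k$. If it is not, one can compute in polynomial time its worker-optimal and firm-optimal members, its Birkhoff order, and a member of minimum cost for any given rational costs on pairs.*

*Proof.* By Theorem 2, each $\mathcal M_{A_1}\cap\mathcal M_{A_j}$ is a sublattice of $\prod_a\Sigma_a^{A_1}$. Theorem 1, with the assignments of two agents prescribed, computes its projections onto pairs of coordinates in polynomial time. Lemma 3(2) then gives a monotone system for it. The union of these systems describes $\mathcal R$. Apply Lemma 3(1), charging the cost of each pair to its worker. ∎

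### 4.5 Costs and the limits of lattice decompositions

We use two gadgets. In both, every worker has quota one.

A *dial* has two firms $\alpha,\beta$ of quota $N+1$, and workers $Y=\{y_0,\dots,y_N\}$ and $Z=\{z_0,\dots,z_N\}$. A *switch* has two workers $v,v'$ and two firms $f,f'$ of quota one. The lists below run from best to worst. A set stands for its members in any fixed order, and $*$ marks a place for later insertions.

| Agent | List in $A$ | List in $B$ |
|---|---|---|
| $y_i$ | $\alpha,\ *,\ \beta$ | $\beta,\ *,\ \alpha$ |
| $z_i$ | $\beta,\ \alpha$ | $\alpha,\ \beta$ |
| $\alpha$ | $Z,\ y_N,\dots,y_0$ | $Y,\ z_0,\dots,z_N$ |
| $\beta$ | $Y,\ z_N,\dots,z_0$ | $Z,\ y_0,\dots,y_N$ |
| $v$ | $f,\ f'$ | as in $A$ |
| $v'$ | $f',\ f$ | as in $A$ |
| $f$ | $v',\ *,\ v$ | as in $A$ |
| $f'$ | $v,\ v'$ | as in $A$ |

In *state* $s\in\{0,\dots,N+1\}$, a dial uses the pairs $y_i\beta$ and $z_i\alpha$ for $i<s$, and the pairs $y_i\alpha$ and $z_i\beta$ for $i\ge s$. A switch is *on* if it uses $vf$ and $v'f'$. It is *off* if it uses $vf'$ and $v'f$.

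To *tie* a switch to a value $i\in\{1,\dots,N\}$ of a dial, make these insertions:

- put $y_{i-1}$ and $y_i$ in the list of $f$, identically in both instances;
- put $f$ in the list of $y_i$ in $A$ only;
- put $f$ in the list of $y_{i-1}$ in $B$ only.

A switch may be tied to at most one value of each dial. Only the firms of dials change their lists, so $k$ dials give $t\le q=2k$.

**Lemma 8.†** *The robust stable matchings are exactly those obtained by choosing a state for each dial and setting each switch on or off, subject to one rule: if a switch is on and is tied to value $i$ of a dial, then that dial is in state $i$.*

**Theorem 5.** *A minimum-cost robust stable matching can be found in $n^t$ times a polynomial in the input size. The problem is W[1]-hard parameterized by the number $q$ of changed firms, and hence by $t$. Under the Exponential Time Hypothesis (ETH), it has no $g(q)n^{o(q)}$ algorithm for any computable $g$. Both lower bounds hold with unit quotas for workers and costs in $\{0,1\}$.*

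*Proof.* For the upper bound, try each of the at most $n^t$ tuples of assignments for $P$. Fix the tuple in the system $\mathcal S$ of Lemma 6 and minimize cost by Lemma 3(1).

For the lower bounds we reduce from Multicolored Clique. Its input is a graph with $k$ classes of $N$ vertices, and it asks for a clique with one vertex in each class. It is W[1]-hard in $k$ and has no $g(k)N^{o(k)}$ algorithm under ETH [CFK+15, Chapters 13–14].

Create a dial for each class. For each edge between different classes, create a switch tied to the two values that represent its endpoints. Give the pair $vf'$ of each switch cost one, and all other pairs cost zero. The cost of a robust stable matching is then the number of switches that are off. By Lemma 8, at least $\binom k2$ switches can be on together if and only if the clique exists. The construction has polynomial size and $q=2k$. ∎

**Theorem 6.** *For all $k,N\ge1$ there are many-to-one instances $A,B$ with $O(kN)$ agents and $2k$ changed firms such that $\mathcal M_A\cap\mathcal M_B$ is not a union of fewer than $N^k$ sublattices of $\mathcal L_A$.*

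*Proof.* Take $k$ dials. For each value $1,\dots,N$ of each dial, add a switch tied to that value alone. Each vector in $\{1,\dots,N\}^k$ gives a robust stable matching in which the dials have these states and exactly the $k$ corresponding switches are on.

The meet of two such matchings turns on every switch that is on in either. If the vectors differ, it turns on two switches tied to different values of one dial, so it is not robust. Hence a sublattice contained in the robust set includes at most one of these $N^k$ matchings. ∎

**Remark.** It matters in Theorem 1 that each agent has a single quota. Suppose a firm may instead consist of departments with separate quotas and disjoint sets of applicants. In the NP-complete instances of [MO19], each agent has at most eight acceptable partners over the two instances. Each firm therefore shares a worker with at most 56 others. Color the firms with 57 colors so that firms sharing a worker get different colors, and make each color class one firm with departments. Stability is unaffected, so this variant is NP-complete with 57 firms.

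**Open Problem.** Can the factor $2^{O(t^2\log t)}$ be reduced to $2^{O(t)}$ for arbitrary quotas?

## Appendix A. Omitted Proofs

**Proof of Lemma 1.** Let $X$ be the set of agents that refuse at $M'$ some pair of $M\setminus M'$. Let $Y$ be the set of agents that refuse at $M$ some pair of $M'\setminus M$. An agent in both sets would prefer each of two pairs to the other, so $X\cap Y=\emptyset$. By stability, every pair of $M\setminus M'$ meets $X$, and every pair of $M'\setminus M$ meets $Y$.

For a set $Z$ of agents on one side, let $d(Z)$ and $d'(Z)$ count the pairs of $M\setminus M'$ and of $M'\setminus M$ that meet $Z$. Agents of $X$ are full in $M'$, and agents of $Y$ are full in $M$. Hence
$$d'(X\cap W)\le d'(Y\cap F)\le d(Y\cap F)\le d(X\cap W)\le d'(X\cap W).$$
Equality holds throughout, and likewise with $W$ and $F$ exchanged. It follows that $|M(a)|=|M'(a)|$ for all $a$, and that every pair of $M\triangle M'$ joins $X$ to $Y$.

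If $a\in X$ and $e\in M(a)\setminus M'(a)$, the other agent of $e$ is not in $X$. So it is $a$ that refuses $e$ at $M'$. Thus $M'(a)$ is better for $a\in X$, and symmetrically $M(a)$ is better for $a\in Y$. This proves (1) and (2).

Let $N$ give each worker its better set. By (2), it gives each firm its worse set, so it is a matching. Suppose $e=(w,f)$ blocks $N$. At its better set, $w$ refuses every pair that lies only in its worse set, so $e\notin M\cup M'$. Since $w$ does not refuse $e$ at its better set, it does not refuse $e$ at its worse set either. Hence $e$ blocks whichever of $M,M'$ agrees with $N$ at $f$, a contradiction. The other side is symmetric. ∎

**Proof of Lemma 3.** (1) Each inequality is preserved by coordinatewise minimum and maximum. To solve the system, start each variable at its minimum and repeatedly raise the left side of a violated inequality to its right side. The current tuple stays below every solution. After polynomially many steps we reach the least solution, or we reach $\infty$ and there is no solution.

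In the same way, compute the least solution $J_{a,x}$ with $S_a\ge x$, whenever it exists. Every solution $S$ is the join of the elements $J_{a,S_a}$. If $J_{a,x}=S\vee S'$ for solutions $S,S'$, then one of them has $a$-coordinate at least $x$ and so equals $J_{a,x}$. Thus the join-irreducibles are exactly the $J_{a,x}$ other than the least solution. The join of all $J_{a,x}$ is the greatest solution.

The cost satisfies $c(S)+c(S')=c(S\wedge S')+c(S\vee S')$. Give each join-irreducible $J$ the weight $c(J)-c(J^-)$, where $J^-$ is the join of the least solution and all join-irreducibles strictly below $J$. By this identity, the cost of a solution is a constant plus the weight of its lower set. A lower set of minimum weight is found by a minimum cut [Pic76].

(2) Put $\varphi_{ab}(x)=\min\{S_b:S\in L,\ S_a\ge x\}$, with $\min\emptyset=\infty$. Every member of $L$ satisfies $S_b\ge\varphi_{ab}(S_a)$ for all $a,b$. Conversely, let $S$ satisfy these inequalities. For each $a$, the set $\{S'\in L:S'_a\ge S_a\}$ is nonempty and has a least element $J^a$. Its coordinates satisfy $J^a_b=\varphi_{ab}(S_a)\le S_b$ and $J^a_a\ge S_a$. Therefore $S=\bigvee_aJ^a\in L$. ∎

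**Proof of Lemma 8.** A pair that joins two gadgets is acceptable in at most one instance, so no robust stable matching contains it. A robust stable matching therefore restricts to a stable matching of each gadget. For a switch, these are the on and off matchings.

Consider a dial alone under $A$. Its lists are complete and its total firm quota equals its number of workers, so a stable matching fills every quota. The number of $y$-workers at $\beta$ therefore equals the number of $z$-workers at $\alpha$. If $y_i$ is at $\alpha$ and $y_j$ is at $\beta$ with $i<j$, then $y_j\alpha$ blocks. The $z$-workers are symmetric. So the matching is one of the states.

Conversely, every state is stable within the dial in both instances. Indeed, a worker at its second choice is ranked by its first choice below all workers that this firm holds.

It remains to check the pairs created by tying a switch to value $i$ of a dial in state $s$. The pair $y_if$ blocks in $A$ exactly when the switch is on and $s>i$. The pair $y_{i-1}f$ blocks in $B$ exactly when the switch is on and $s<i$. ∎

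## Appendix B. Analysis of Algorithm 1

### B.1 Sparsity of the domains

Fix $w\in P$ and write $D=D_w$. For each $S\in D$, fix an $A$-witness $N_S$.

**Lemma 9.** *Let $S_0<_AS_1<_A\dots<_AS_{t+1}$ be members of $D$ with $S_i<_BS_0$ for all $i\ge1$. Then there are indices $1\le i<j\le t+1$, a worker $u\in P$, and a pair $g\in N_{S_i}(u)\cap N_{S_j}(u)$ such that, for every $S\in D$:*

1. *if $N_S(u)\ge_AN_{S_i}(u)$, then $S>_AS_0$;*
2. *if $g\in N_S$, then $S<_BS_0$.*

*Proof.* Choose $e=(w,f)\in S_0\setminus S_1$. By convexity, $e\notin S_i$ for every $i\ge1$. Let $E$ be the set of members of $D_f$ that contain $e$. It contains $N_{S_0}(f)$, and by convexity it is an interval of $D_f$ in both orders. So in each order, every other member of $D_f$ lies above all of $E$ or below all of $E$.

For $S\in D$ with $e\notin S$, and for $I\in\{A,B\}$, we have
$$S>_IS_0\iff N_S(f)>_IE. \tag{2}$$
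Indeed, $S$ is $I$-compatible with $N_S(f)$, and $S_0$ is $I$-compatible with $N_{S_0}(f)$. Two members of $\mathcal M_I$ that realize these choices differ on $e$, so transfer applies.

Let $T_0$ be the $<_A$-greatest member of $E$, and put $T_i=N_{S_i}(f)$ for $i\ge1$. By (2), $T_0<_AT_i$ and $T_i<_BT_0$. Choose a pair $g_i=(u_i,f)\in T_i\setminus T_0$.

We claim that $u_i\in P$. Witnesses for $T_0$ and $T_i$ provide $U,U'\in D_{u_i}$ that are compatible with $T_0$ and $T_i$, respectively, in both instances. Transfer along $g_i$ gives $U<_AU'$ and $U'<_BU$. By (1), $u_i$ is reordered, which proves the claim.

Since $|P|=t$, there are $i<j$ with $u_i=u_j=:u$. Then $g_i=g_j=:g$, and $g$ lies in $N_{S_i}(u)\cap N_{S_j}(u)$.

Let $G$ be the set of members of $D_f$ that contain $g$. It is an interval in both orders, and it contains $T_i$ but not $T_0$. Hence $G>_AT_0$ and $G<_BT_0$. By the choice of $T_0$, we get $G>_AE$. In particular, $G$ and $E$ are disjoint intervals, so also $G<_BE$.

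If $g\in N_S$, then $N_S(f)\in G$. Hence $e\notin S$, and (2) gives $S>_AS_0$ and $S<_BS_0$. This proves part 2, and also part 1 when $g\in N_S$.

Finally, suppose $g\notin N_S$ and $N_S(u)\ge_AN_{S_i}(u)$. The inequality is then strict. Transfer along $g$ gives $N_S(f)>_AT_i>_AE$. Again $e\notin S$, and (2) gives $S>_AS_0$. ∎

Set
$$m=2t+2,\qquad K=m^5,\qquad d=10t,\qquad \ell=K^d,\qquad r=K^{4t},\qquad h=2^{t+1}\ell K^m .$$
These values satisfy $d+2\le K$, $m^d=K^{2t}$ and $r^2\le\ell/2$.

**Lemma 10.** *Let $C_1,\dots,C_\ell$ be consecutive, possibly empty, intervals of $(D,<_A)$. In any family of pairwise disjoint intervals of $(D,<_B)$, at most $h$ members meet more than $r$ of the $C_i$. The same holds with $A$ and $B$ exchanged.*

*Proof.* Step 2 of the algorithm is symmetric in $A$ and $B$, so it suffices to prove the first statement.

For $S\in D$ and $u\in P$, let $\lambda_u(S)$ be the $<_A$-least $S'\in D$ with $N_{S'}(u)\ge_AN_S(u)$. Then $\lambda_u(S)\le_AS$, and
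$$S'<_A\lambda_u(S)\ \Longrightarrow\ N_{S'}(u)<_AN_S(u). \tag{3}$$

Form a complete ordered $K$-ary tree of depth $d$ with leaves $C_1,\dots,C_\ell$. For a node $v$, let $C_v$ be the union of the leaves below it. This is an interval of $<_A$. For $S\in C_v$, put
$$L(S,v)=\{u\in P:\lambda_u(S)\in C_v\}.$$
These sets can only shrink as $v$ descends toward the leaf that contains $S$.

Let $H$ be an interval of $<_B$ and let $L\subseteq P$. A child $v'$ of $v$ is *$(H,L)$-marked* if some $S\in H\cap C_{v'}$ has $L(S,v)=L(S,v')=L$. We call such an $S$ a *marker*. A *signature* of $H$ consists of a node $v$, a set $L$, and $m$ children of $v$ that are $(H,L)$-marked.

*Step 1: an interval $H$ with no signature meets at most $r$ leaves.* For each leaf that $H$ meets, choose an element $S\in H$ in it. Record the $d+1$ nested sets $L(S,v)$ along the path from the root. Each worker of $P$ belongs to an initial segment of these sets, so there are at most $(d+2)^t$ possible records.

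Fix a record and count the paths that can have it. The set shrinks at no more than $t$ steps, and each of these steps has at most $K$ choices of child. Every other step goes to a child that is $(H,L)$-marked for the recorded set $L$, so it has fewer than $m$ choices. The number of leaves met by $H$ is therefore at most $(d+2)^tK^tm^d\le K^{4t}=r$.

*Step 2: no three disjoint intervals share a signature.* Suppose $H^-<_BH^0<_BH^+$ share a signature with node $v$, set $L$, and children $v_0,\dots,v_{2t+1}$ from left to right. Choose markers
$$S_0\in H^0\cap C_{v_0},\qquad S_i\in H^-\cap C_{v_{2i-1}}\ \ (1\le i\le t+1),\qquad S_i'\in H^+\cap C_{v_{2i}}\ \ (1\le i\le t).$$
Apply Lemma 9 to $S_0,\dots,S_{t+1}$ to obtain $i<j$, $u$ and $g$. By its part 1, $S_0<_A\lambda_u(S_i)\le_AS_i$. Hence $\lambda_u(S_i)\in C_v$, and so $u\in L(S_i,v)=L$.

Since $S_i'$ and $S_j$ are markers for the same set $L$, we have $\lambda_u(S_i')\in C_{v_{2i}}$ and $\lambda_u(S_j)\in C_{v_{2j-1}}$. Thus $S_i<_A\lambda_u(S_i')$ and $S_i'<_A\lambda_u(S_j)$. By (3),
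$$N_{S_i}(u)<_AN_{S_i'}(u)<_AN_{S_j}(u).$$
Convexity gives $g\in N_{S_i'}$. Part 2 of Lemma 9 then gives $S_i'<_BS_0$, which contradicts $S_i'\in H^+$.

There are at most $\ell\,2^tK^m=h/2$ possible signatures. The two steps together prove the lemma. ∎

**Proof of Lemma 5.** We use the recursion of [MT04]. Let $z(s)$ be the largest number of cells in an $s$-division of $D$. Given an $\ell s$-division, group its columns and its rows into consecutive groups of $\ell$. Call the cells of the resulting $s$-division *blocks*. There are at most $z(s)$ blocks.

By Lemma 10, at most $hs$ blocks meet more than $r$ of the original columns, and at most $hs$ blocks meet more than $r$ of the original rows. Each of these blocks contains at most $\ell^2$ original cells. Every other block contains at most $r^2$. Hence
$$z(\ell s)\le r^2z(s)+2h\ell^2s\le\tfrac{\ell}{2}\,z(s)+2h\ell^2s .$$
Since $z(1)\le1$, induction gives $z(s)\le4h\ell s$ whenever $s$ is a power of $\ell$. For other $s$, pad with empty intervals up to the next power of $\ell$. This gives $z(s)\le cs$ with $c=4h\ell^2=(2t+2)^{O(t)}$. ∎

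### B.2 Solving the threshold constraints

**Proof of Lemma 7.** A constraint whose two axes belong to the same variable only restricts that variable. Delete the values that violate such constraints, and stop if a domain becomes empty. The domains remain $c$-sparse, and the other constraints retain threshold form. Each axis takes part in fewer than $4t$ of them.

*Staircases.* Number the elements of each axis $1,2,\dots$ in order. A constraint is violated at $(x,y)$ exactly when $y\le\tau(x)$, for some nondecreasing integer function $\tau\ge0$. Put $\tau(0)=0$. The *staircase* of the constraint is
$$\{(x,y):\max(1,\tau(x-1))\le y\le\tau(x)\}.$$
It is a chain in the product order. So if the two axes are cut into $s$ and $s'$ intervals, it meets at most $s+s'$ of the resulting rectangles.

If the truth value of the constraint is not constant on a rectangle, the rectangle contains a violating point $(x,y)$ together with a satisfying point $(x,y+1)$ or $(x-1,y)$. In either case $(x,y)$ lies on the staircase.

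*Merging intervals.* We maintain a partition of each axis into nonempty intervals, starting from singletons. Two intervals on different axes are *linked* if they belong to the same variable and intersect, or if their product meets the staircase of a constraint between their axes. If there are $\sigma$ intervals in total, sparsity and the staircase bound give at most $(c+4t)\sigma$ links.

Suppose some axis still has two or more intervals. An axis with the most intervals has at least $\sigma/(2t)$ of them, so it has at least $\sigma/(6t)$ disjoint pairs of consecutive intervals. One of these pairs has total link degree at most
$$\Delta=12t(c+4t).$$
Merge that pair. The new interval has link degree at most $\Delta$, and no other link degree increases. Thus, at every stage, each interval with more than one element has link degree at most $\Delta$. After fewer than $2tn$ merges, each axis is a single interval.

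*The graph of cells.* At any stage, a *cell* of a variable is a nonempty intersection of two intervals, one from each of its axes. Every interval contains at most $\Delta$ cells.

Call two intervals of different variables *mixed* if some constraint between their axes is not constant on their product. Mixed intervals are linked. A singleton is mixed with at most one interval per constraint. So every interval is mixed with at most $\Delta$ others.

Join two cells of different variables if one of the two intervals defining the first is mixed with one of the two defining the second. The resulting graph has at most $tn$ vertices and maximum degree at most $2\Delta^2$. If two cells of different variables are not joined, every constraint between these variables is constant on the product of the cells.

*The dynamic program.* A *selection* is a set of cells that belong to distinct variables. It is *feasible* if one can choose a value from each of its cells so that all constraints among these variables hold. At each stage we store, for every connected selection, whether it is feasible, and a satisfying choice if it is. A connected selection is the vertex set of a walk of length at most $2t$. Hence there are at most $tn(2\Delta^2+1)^{2t}$ of them, and they can be listed by following such walks.

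The table also decides any other selection. A selection is feasible exactly when all its connected components are feasible and all constraints between different components hold. The latter constraints are constant on the cells concerned, so any representatives can be used to test them.

Initially all intervals are singletons. The graph then has no edges, and every single cell is feasible. After a merge, each new cell is a union of at most two old cells. A new selection is feasible exactly when one of its at most $2^t$ refinements to old cells is feasible, and the previous table decides each refinement.

At the last stage each variable has one cell, namely its whole domain. The selection of all $t$ cells is feasible exactly when the constraints have a solution. The total time is $(2\Delta)^{O(t)}n^{O(1)}=(2ct)^{O(t)}n^{O(1)}$. ∎
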